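# Optimal Certification of Multi-Class Partition Aggregation Ensembles Against Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box certificates for partition aggregation ensembles bound the number of training labels an adversary must flip to change a prediction. For kernel base classifiers, including infinitely wide neural networks, the polynomial-time certificate of Mohgaonkar et al. (2026) is exact for two classes or one partition. Otherwise it has no tightness guarantee, and we show that it can certify radius $0$ when the true radius is linear in the number $n$ of samples. We determine the best guarantee attainable in polynomial time for every fixed number $K$ of classes and $N$ of partitions. Our method **RepairCert** certifies the radius to within $\lfloor N/2\rfloor$ flips for $K=3$ and $\lceil N/2\rceil$ flips for $K\ge4$, independently of $n$. For every $N\ge2$, **improving either bound by one flip is NP-hard**. RepairCert also finds the optimal attack size within a factor $1+\varepsilon$, and the exponent $O(K+1/\varepsilon)$ of its running time is optimal under the Exponential Time Hypothesis. For nonnegative kernel weights, a second method, **SweepCert**, computes the **exact** ensemble certificate in time $O(n\log n+Kn)$.

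## 1 Introduction

An adversary who corrupts a few training labels can change what a model predicts. Robustness certificates rule this out up to a stated number of flips (Rosenfeld et al., 2020). A standard construction trains base classifiers on disjoint partitions of the data and takes a vote (Levine & Feizi, 2021). Its usual certificate assumes that one flip suffices to turn any base classifier.

Mohgaonkar et al. (2026) remove this assumption. Their EnsembleCert computes the ensemble's certified radius from the *targeted costs*, the numbers of flips needed to turn each base classifier to each class. Their ScaLabelCert supplies such costs for wide networks through the neural tangent kernel (NTK; Jacot et al., 2018). With three or more classes, however, it only bounds the targeted costs, by a relaxation from below and a greedy attack from above. The bounds are close in their experiments, but no theorem controls the gap. This leaves a basic question: *How close to the true radius of a multi-class ensemble can a polynomial-time certificate get?*

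We answer it exactly. **Our contributions** are the following.

**1.** In Sec. 3.1 we present **RepairCert** and prove that its additive error is the smallest possible for every fixed $K$ and $N$, unless P = NP. It is also an approximation scheme, and it returns an attack that witnesses the tightness of its certificate.

**2.** In Sec. 3.2 we present **SweepCert**, which certifies ensembles with nonnegative weights exactly in near-linear time. For continuous kernels on connected domains, nonnegativity is the precise boundary of exact certification of small-$C$ SVM ensembles.

**3.** In Sec. 3.3 we show that neither term in the exponent of RepairCert can be improved, and we give two ways around the worst case.

**Paper organization.** Sec. 2 fixes the model, Sec. 3 states the results, and Sec. 4 compares them with EnsembleCert. Sec. 5 discusses limitations and Sec. 6 concludes. Proofs are in App. A and related work is in App. B.

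## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\mathbf 1[\cdot]$ for an indicator. The $n$ samples have clean labels $y\in[K]^n$ and are split into nonempty partitions $P_1,\dots,P_N$, independently of the labels. The *cost* of a labeling $z$ is the number of positions where it differs from $y$. Running times count arithmetic operations and comparisons. ETH is the Exponential Time Hypothesis.

**Kernel Base Classifiers.** Fix a test sample $t$. Each training sample has a rational weight $w_j$ that does not depend on the labels. Under labels $z$, the classifier of $P_i$ gives class $a$ the score
$$s_a(z)=\sum_{j\in P_i:\;z_j=a}w_j$$
and votes for the class with the highest score. The ensemble predicts the class with the most votes. At both levels, ties go to the smaller index.

This covers both models of ScaLabelCert. For a one-vs-all SVM with kernel $Q$ and sufficiently small $C$, we have $w_j=Q(t,x_j)$ (Mohgaonkar et al., 2026, Theorem 2). For kernel ridge regression, the weights of a partition are $(Q_{\rm train}+\lambda I)^{-1}Q_{t,:}$. Taking $Q$ to be an NTK gives the corresponding infinitely wide networks. The input to certification consists of the weights, labels and partitions.

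**Label-flipping and Certification.** Let $R$ be the least cost of a labeling that changes the ensemble's prediction. The certified radius is $R-1$, so any $\Lambda\le R$ certifies $\Lambda-1$ flips. Let $f_i$ be the clean vote of $P_i$, and let $\rho_i^c$ be the least cost of making it vote for $c$. A minimum over an empty set is $\infty$.

The *untargeted cost* $\mu_i=\min_{c\ne f_i}\rho_i^c$, with an optimal attack, is computed by the greedy algorithm of ScaLabelCert. For each $a\ne f_i$, it sorts the samples by the largest increase of $s_a-s_{f_i}$ that relabeling them can cause, and flips them in that order until $a$ beats $f_i$.

**White-box Aggregation.** Let $c^*$ be the clean prediction and $n_c$ the number of clean votes for $c$. For $c\ne c^*$ put $g_c=n_{c^*}-n_c+\mathbf 1[c^*<c]$, put $\varphi_i^c(0)=0$, and let
$$
\big(\varphi_i^c(1),\varphi_i^c(2)\big)=
\begin{cases}
(\mu_i,\rho_i^c)&\text{if } f_i=c^*,\\
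(\rho_i^c,\infty)&\text{if } f_i\notin\{c,c^*\},\\
(\infty,\infty)&\text{if } f_i=c.
\end{cases}
$$
Theorem 1 of Mohgaonkar et al. (2026) and their knapsack reduction give
$$
R=\min_{c\ne c^*}\ \min\Big\{\sum_{i}\varphi_i^c(x_i)\ :\ x\in\{0,1,2\}^N,\ \sum_i x_i=g_c\Big\}.\tag{1}
$$
Indeed, the prediction changes exactly when some difference $n_c-n_{c^*}$ rises by at least $g_c$. The nondecreasing function $\varphi_i^c(x)$ is the cost of obtaining a rise of at least $x$ from $P_i$.

EnsembleCert evaluates (1) in time $O(KN^2)$. Pawlewicz (2026) solves multiple-choice knapsack with $I$ items, whose integer weights have range at most $w$ within each class, in time $O(I+w^4)$. Hence (1) can be evaluated in time $O(KN)$. The remaining difficulty lies in the targeted costs.

## 3 Methodology: RepairCert and SweepCert

### 3.1 RepairCert

Define
$$
E(K,N)=\begin{cases}
0&\text{if }K=2\text{ or }N=1,\\
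\lfloor N/2\rfloor&\text{if }K=3\text{ and }N\ge2,\\
\lceil N/2\rceil&\text{if }K\ge4\text{ and }N\ge2.
\end{cases}
$$
The first case is the one settled by Mohgaonkar et al. (2026). Our main theorem settles the others.

**Theorem 1 (The optimal error of an ensemble certificate).**

*(a) For any weights and any $\varepsilon\in(0,1]$, RepairCert runs in time $(nK)^{O(K+1/\varepsilon)}$. It either correctly reports $R=\infty$, or returns an integer $\Lambda$ and a successful attack of cost $U$ with*
$$\boxed{\ \Lambda\le R\le U\le\min\{\Lambda+E(K,N),\ (1+\varepsilon)\Lambda\}.\ }$$

*(b) For every fixed $K\ge3$ and $N\ge2$, it is NP-hard to compute a number $\Lambda$ with $\Lambda\le R<\Lambda+E(K,N)$. This holds for both small-$C$ SVMs and ridge regression, already for the linear kernel in dimension one.*

In part (a), $N$ may be part of the input. The main step is to compute every targeted cost up to a single flip.

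**Lemma 1 (Targeted costs up to one flip).** *Given a partition $P_i$ with $m$ samples and a class $c$, one can in time $(mK)^{O(K)}$ either correctly report $\rho_i^c=\infty$, or find an integer $L\le\rho_i^c$ and a labeling of cost at most $L+1$ under which $P_i$ votes for $c$.*

**Rounding and Repair.** Say that sample $j$ *obstructs* $c$ under $z$ if $w_j>0$ and $z_j\ne c$, or if $w_j<0$ and $z_j=c$. To *repair* it, relabel it to $c$ in the first case and to any other class in the second. A repair raises the margin of $c$ against *all* rivals at once, by at least $|w_j|$.

We guess the heaviest sample that still obstructs after an optimal attack. Its absolute weight $\delta$ plays two roles. It bounds every negative contribution to a margin, so large positive contributions can be truncated. It is also the amount of rounding error that one repair removes. The weights can therefore be replaced by polynomially bounded integers, whatever their range and precision, and dynamic programming applies. The proof is in App. A.1.

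**From Partitions to the Ensemble.** A feasible solution of (1) uses at most $\lceil N/2\rceil$ targeted costs, and its other terms are known exactly. With three classes, if more than half of the partitions contribute an error, then the third class offers an exact attack. App. A.2 gives the details. For part (b), App. A.3 builds ensembles in which every cheap attack must solve $E(K,N)$ copies of a subset sum instance.

### 3.2 SweepCert

Weights are nonnegative for small-$C$ SVMs with Gaussian or Laplace kernels, and with linear or ReLU NTKs on nonnegative features. In this case no error is necessary.

**Theorem 2 (Exact ensemble certificate).** *If all weights are nonnegative, then all targeted costs $\rho_i^c$ and the exact value of $R$ can be computed in total time $O(n\log n+Kn)$, for arbitrary $K$ and $N$.*

Here the targeted problem is weighted plurality bribery, which Faliszewski et al. (2009) solve in polynomial time by trying every threshold for the rivals' scores. We keep their threshold idea, and show that one linear sweep searches all thresholds and budgets together (App. A.4).

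**Corollary 1 (Kernel dichotomy).** *Let $Q$ be a continuous positive semidefinite kernel on a connected domain. Consider small-$C$ SVM ensembles with fixed $K\ge3$ and $N\ge2$, with kernel values given as input. If $Q\ge0$ everywhere, exact certification takes near-linear time. Otherwise it is NP-hard, and $E(K,N)$ is the optimal additive error unless P = NP.*

### 3.3 Limits on the Running Time

Both terms in the exponent of Theorem 1(a) are needed.

**Theorem 3 (Optimality of the exponent).**

*(a) Fix $K\ge3$ and $N\ge2$. Under ETH, no algorithm finds $\Lambda$ with $\Lambda\le R\le(1+\varepsilon)\Lambda$ in time $|I|^{o(1/\varepsilon)}$, where $|I|$ is the input length.*

*(b) Fix $\eta\in(0,1)$, let $N=2$, and let $K$ be part of the input. Finding $\Lambda$ with $\Lambda\le R\le n^{1-\eta}\Lambda$ is NP-hard. Under ETH it cannot be done in time $n^{o(K)}$.*

The proof is in App. A.5. The next two results, proved in App. A.6, show what the hard instances depend on.

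**Many Classes.** Theorem 3(b) uses obstructing samples that are much lighter than the heaviest sample. When enough obstructing samples are heavy, a linear program suffices.

**Proposition 1.** *Fix $P_i$ and $c$, and let $W=\max_{j\in P_i}|w_j|$. Let $d_1\ge d_2\ge\cdots$ be the absolute weights of the samples that obstruct $c$ under the clean labels, followed by zeros. In time polynomial in $K$ and the input length, one can compute an integer $L\le\rho_i^c$ such that $\rho_i^c\le L+\tau$ whenever $d_{L+1}+\dots+d_{L+\tau}>4W$.*

**Random Intercepts.** Theorem 1(b) uses near-ties between scores. A defender can remove them with an inverse-polynomially small change to the model.

**Proposition 2.** *Suppose $|w_j|\le1$ for all $j$, and let $\gamma,\eta\in(0,1]$. Add to each score $s_a$ an intercept $b_a$, where the $b_a$ are independent, uniform on $[0,\gamma]$, and known to the adversary. There is an algorithm with running time $(nK/\gamma\eta)^{O(K)}$ that returns the exact $R$ of this ensemble with probability at least $1-\eta$, and otherwise reports failure.*

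## 4 Comparison with EnsembleCert

**Guarantees.** The table covers $K\ge3$ and $N\ge2$.

| Weights | Mohgaonkar et al. (2026) | This work | Limit |
|---|---|---|---|
| Nonnegative, any $K$ | bounds, no error guarantee | exact in time $O(n\log n+Kn)$ | |
| Signed, fixed $K$ | bounds, no error guarantee | error $E(K,N)$ and factor $1+\varepsilon$ | error $E(K,N)-1$ is NP-hard |
| Signed, any $K$ | bounds, no error guarantee | Proposition 1 | factor $n^{1-\eta}$ is NP-hard |

**The Earlier Certificate Can Lose the Whole Radius.** Take $K=3$, $N=2$ and an integer $M\ge1$.

- $P_1$ has $2M$ samples of weight $1$ with label $2$.
- $P_2$ has $4M$ samples of weight $1$ with label $2$. It also has $2M$ samples of weight $1$ and one sample of weight $2M+1$, all with label $3$.

The votes are $2$ and $3$, so the ensemble predicts $2$.

The lower bound of ScaLabelCert only requires the target to overtake the current winner of a partition. Moving the heavy sample to class $1$ puts class $1$ above class $3$ in $P_2$. EnsembleCert therefore certifies radius $0$, as does the black-box bound.

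A real attack must either change the vote of $P_1$ or make $P_2$ vote for class $1$. The first option needs $M$ flips, and $M$ flips to class $1$ succeed. The second must close a gap of $4M$ to class $2$. With $u$ flips this requires $(2M+1)+2(u-1)\ge4M$, so $u>M$. Since $n=8M+1$, the true radius is $M-1=(n-9)/8$. SweepCert returns this value.

## 5 Discussion

**Scope of the Certificates.** Our guarantees concern the kernel classifiers of Sec. 2. They transfer to neural networks under the same assumptions as ScaLabelCert: infinite width and, for the hinge loss, small $C$. The hardness results treat the partition as part of the input.

**Practical Cost.** We report no experiments. The dynamic program of Lemma 1 has up to $(3m^3)^{K-1}$ states per sample, which is too many for ten classes. For signed weights at that scale, Proposition 1 is the usable bound. Formula (1) is monotone in the targeted costs, so valid lower bounds from different methods can be combined by taking their maximum.

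## 6 Conclusion

For a fixed number of classes, the best additive error of a polynomial-time certificate for kernel partition ensembles is exactly $E(K,N)$, unless P = NP. It does not grow with the training set, and it can be combined with any fixed relative error. For nonnegative weights, the exact certificate costs little more than sorting the data.

## Appendix A Theoretical Details

### A.1 Lemma 1: targeted costs up to one flip

For a rival $a\ne c$ and a label $b$, put $e_j(a,b)=w_j(\mathbf 1[b=c]-\mathbf 1[b=a])$. The margin against $a$ is
$$G_a(z)=s_c(z)-s_a(z)=\sum_j e_j(a,z_j).$$
Class $c$ wins exactly when $G_a>0$ for all $a<c$ and $G_a\ge0$ for all $a>c$. Checking the two signs of $w_j$ gives, for every rival $a$:

- **(F1)** If $j$ does not obstruct, then $e_j(a,z_j)\ge0$. In all cases $e_j(a,z_j)\ge-|w_j|$.
- **(F2)** Repairing an obstructing sample $j$ raises $G_a$ by at least $|w_j|$ and raises the cost by at most $1$.

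We try $m+1$ guesses. Each defines a set of *allowed* labelings, some of which are *accepted*.

**Guessing a sample.** Take $j^*$ with $\delta=|w_{j^*}|>0$. Allow the labelings in which $j^*$ obstructs and no sample with $|w_j|>\delta$ obstructs. Define
$$q_j(a,b)=\min\big\{m^2,\ \lceil m\,e_j(a,b)/\delta\rceil\big\}.$$
By (F1), $q_j(a,z_j)$ is an integer in $[-m,m^2]$ for every allowed $z$. Accept an allowed $z$ if $\sum_jq_j(a,z_j)\ge0$ for all $a\ne c$.

*Every allowed winning labeling is accepted.* Fix $a$. If some term equals $m^2$, the sum is at least $m^2-m(m-1)>0$. Otherwise no term was truncated, and the sum is at least $mG_a(z)/\delta\ge0$.

*Every accepted labeling wins after one repair.* We always have $q_j(a,b)<m\,e_j(a,b)/\delta+1$. Summing over $j$ gives $0<mG_a(z)/\delta+m$, so $G_a(z)>-\delta$ for every $a\ne c$. By (F2), repairing $j^*$ makes all margins positive.

**Guessing that nothing obstructs.** Allow the labelings with no obstructing sample, and put $q_j(a,b)=\mathbf 1[e_j(a,b)>0]$. Accept an allowed $z$ if $\sum_jq_j(a,z_j)\ge\mathbf 1[a<c]$ for all $a\ne c$. All contributions are nonnegative by (F1), so an allowed labeling is accepted exactly when it wins.

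**Correctness.** Let $L$ be the least cost of a labeling accepted under some guess. Every winning labeling is accepted under the guess of its heaviest obstructing sample, or under the last guess if nothing obstructs. Hence $L\le\rho_i^c$, and $L=\infty$ implies $\rho_i^c=\infty$. If $L$ is finite, a minimizer, repaired if necessary, wins at cost at most $L+1$.

**Complexity.** Each guess restricts the label of each sample separately. Process the samples in turn, storing the least cost and a back pointer for every vector of partial sums $\big(\sum_jq_j(a,z_j)\big)_{a\ne c}$. Each coordinate is an integer in $[-m^2,m^3]$. There are thus at most $(3m^3)^{K-1}$ states per sample, each with at most $K$ transitions. ∎

### A.2 Theorem 1(a): the guarantee of RepairCert

If $N=1$, then $R=\mu_1$ and the greedy algorithm is exact. Assume $N\ge2$.

**The algorithm.** For each $i$, compute $\mu_i$ and a greedy attack, and let $o_i$ be the vote after that attack. If $\mu_i=\infty$, then $\rho_i^c=\infty$ for all $c\ne f_i$, and we set $L_i^c=\infty$. Otherwise, for each $c\ne f_i$, define a bound $L_i^c$ and a witness attack by the first rule that applies.

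1. If $c=o_i$, take $L_i^c=\mu_i=\rho_i^c$ and the greedy attack.
2. If exhaustive search over labelings of cost at most $\lceil1/\varepsilon\rceil$ finds a win for $c$, take $L_i^c=\rho_i^c$ and an optimal attack.
3. Otherwise apply Lemma 1, and take $L_i^c=\max\{L,\mu_i\}$ and the labeling it returns. Take $L_i^c=\infty$ if it reports $\rho_i^c=\infty$.

In all cases $\mu_i\le L_i^c\le\rho_i^c$, and a finite $L_i^c$ has a witness of cost at most $L_i^c+1$. Under rule 3 we have $L_i^c\ge\rho_i^c-1\ge\lceil1/\varepsilon\rceil$. So every witness also has cost at most $(1+\varepsilon)L_i^c$.

Let $\Lambda$ be the value of (1) with $L_i^c$ in place of $\rho_i^c$ and with $\mu_i$ unchanged. Then $\Lambda\le R$. If $\Lambda=\infty$, report $R=\infty$. Otherwise take a minimizer $(c,x)$. In each partition with $x_i>0$, apply the greedy attack if its term is $\varphi_i^c(1)=\mu_i$ with $f_i=c^*$, and the witness of $L_i^c$ otherwise. This raises $n_c-n_{c^*}$ by at least $g_c$, so the attack succeeds. Its cost $U$ is at most $(1+\varepsilon)\Lambda$.

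**Additive error.** Call a partition *loose* if its attack costs more than its term in $\Lambda$. The excess is then $1$, so $U-\Lambda$ is the number of loose partitions. Put
$$\alpha=\#\{i:f_i=c^*,\ x_i=2\},\qquad\beta=\#\{i:f_i\notin\{c,c^*\},\ x_i=1\}.$$
Only these $\alpha+\beta$ partitions can be loose. We have
$$2\alpha+\beta\le g_c\le n_{c^*}+1,\qquad\beta\le N-n_{c^*}.$$
Adding gives $\alpha+\beta\le\lfloor(N+1)/2\rfloor=\lceil N/2\rceil$. This settles $K\ge4$. For $K=2$, rule 1 always applies and no partition is loose.

Let $K=3$, and let $c'$ be the class other than $c$ and $c^*$. If at most $N/2$ partitions are loose, we are done. Suppose more are loose. Each loose partition either votes for $c'$ already, or has $f_i=c^*$ and $o_i\ne c$, so that $o_i=c'$. Apply only the greedy attacks of the loose partitions of the second kind. This gives $c'$ a strict majority. Since $\mu_i\le L_i^c$, it costs at most $\Lambda$, and we return this attack instead.

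**Complexity.** There are at most $NK\le nK$ pairs $(i,c)$. Each needs time $(nK)^{O(1/\varepsilon)}$ for rule 2 and $(nK)^{O(K)}$ for rule 3. All numbers have polynomial bit length. ∎

### A.3 Theorem 1(b) and Corollary 1: matching hardness

We reduce from subset sum with prescribed cardinality. The input consists of positive integers $u_1,\dots,u_m$ with sum $A$, a target $T\in[A]$ and a number $k\in[m]$. The question is whether exactly $k$ of the $u_j$ sum to $T$. This is NP-hard, since trying every $k$ solves Subset Sum (Garey & Johnson, 1979). Put
$$E=E(K,N),\quad H=E(k+1),\quad S=(3m+1)A,\quad T'=3kA+T.$$
Note that $1\le T'\le S$.

**The gadget.** For distinct classes $c,p,\ell$, the partition $\mathcal G(c,p,\ell)$ has *target* $c$ and the following samples.

| Label | Samples | Clean score |
|---|---|---|
| $p$ | $m$ *heavy* samples of weights $-(3A+u_j)$ | $-S$ |
| $c$ | $3m+1$ samples of equal weight | $T'-S+\frac12$ |
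| $\ell$ | $3m+1$ samples of equal weight | $2T'-S$ |
| each other class | $3m+1+8H$ samples of weight $-A$ | $-S-8HA$ |

Heavy samples have absolute weight at most $4A$. All other samples have absolute weight at most $A$.

**Lemma 2.** *The gadget votes for $\ell$. No class outside $\{c,p,\ell\}$ can win with at most $H$ flips. Class $c$ can win with at most $k$ flips if and only if the subset sum instance is solvable.*

*Proof.* The first claim is read from the table. Class $\ell$ leads each class outside $\{c,p,\ell\}$ by more than $8HA$, and one flip changes a score difference by at most $8A$. This gives the second claim.

Given a solution, move the corresponding $k$ heavy samples from $p$ to $\ell$. Then $s_p=s_\ell=T'-S<s_c$, and all other scores are smaller still. So $c$ wins.

Conversely, suppose $c$ wins after at most $k$ flips. The gap $s_\ell-s_c$ must have fallen by at least $T'-\frac12>3kA$. Let $v$ of the flips move a heavy sample from $p$ to $\ell$. Together these reduce the gap by at most $3Av+A$. Any other flip of a heavy sample does not reduce the gap, and a flip of a non-heavy sample reduces it by at most $2A$. If $v\le k-1$, the total reduction is at most
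$$3Av+A+2A(k-v)=A(v+1+2k)\le3kA,$$
which is too small. So the attack moves exactly $k$ heavy samples from $p$ to $\ell$ and does nothing else.

Let the integer $X$ be their total absolute weight. From $s_c\ge s_\ell$ we get $X\ge T'-\frac12$, and from $s_c\ge s_p$ we get $X\le T'+\frac12$. Hence $X=T'$, and the corresponding $u_j$ sum to $T$. ∎

**The ensemble.** A partition *locked at* $a$ consists of $2H+1$ samples of weight $1$ with label $a$. Its vote survives any $H$ flips. Put $h=\lfloor N/2\rfloor\ge1$. In each case below we use exactly $E$ gadgets, and we consider attacks of cost at most $H$.

1. **$N=2h$.** Take $h$ partitions locked at $2$ and $h$ copies of $\mathcal G(1,2,3)$. The prediction is $2$, and class $2$ keeps at least $h$ votes. A class $a\ge3$ gets at most $h$ votes and loses ties to $2$. Class $1$ wins exactly when it takes every gadget.

2. **$N=2h+1$ and $K=3$.** Take $h$ partitions locked at $1$, one locked at $2$, and $h$ copies of $\mathcal G(2,1,3)$. The prediction is $1$, and a rival needs $h+1$ votes. Class $3$ gets at most $h$. Class $2$ wins exactly when it takes every gadget.

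3. **$N=2h+1$ and $K\ge4$.** Take $h$ partitions locked at $1$, $h$ copies of $\mathcal G(4,1,2)$, and one copy of $\mathcal G(4,1,3)$. The prediction is $1$, and a rival wins exactly when it takes all $h+1$ gadgets. By Lemma 2, class $4$ is the only rival that can win both kinds of gadget.

Thus an attack of cost at most $H$ succeeds exactly when it turns all $E$ gadgets to their target. By Lemma 2,
$$R\le Ek\ \text{ if the instance is solvable},\qquad R\ge E(k+1)\ \text{ otherwise}.\tag{2}$$
A number $\Lambda$ with $\Lambda\le R<\Lambda+E$ is at most $Ek$ in the first case and greater than $Ek$ in the second. The construction has polynomial size, so computing such a number is NP-hard.

**Realization by kernels.** Take $Q(x,x')=xx'$, which up to a positive factor is the NTK of a linear network without biases. Let $t=1$ and $x_j=w_j$. The SVM weights are then the $w_j$. The ridge weights of a partition with feature vector $\mathbf x$ are
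$$(\mathbf x\mathbf x^\top+\lambda I)^{-1}\mathbf x=\mathbf x/(\|\mathbf x\|^2+\lambda).$$
Positive scaling within a partition changes no vote. This proves Theorem 1(b). ∎

**Proof of Corollary 1.** If $Q\ge0$, apply Theorem 2. Otherwise $Q(t,x)<0$ for some $t$ and $x$, and $Q(t,t)>0$ by Cauchy–Schwarz. By continuity and connectedness, $Q(t,\cdot)$ takes every value in an interval around $0$. So every weight vector occurs after scaling by a small positive rational, and Theorem 1 applies. ∎

### A.4 Theorem 2: correctness and complexity of SweepCert

Fix a partition with $m$ samples and discard those of weight zero. If none remain, the partition always votes for class $1$, which determines its targeted costs. Assume some remain.

To encode ties, put $\sigma_a=s_a-a\iota$, where $\iota$ is a formal positive infinitesimal. In other words, we compare the pairs $(s_a,-a)$ lexicographically. The winner is the unique maximizer of $\sigma_a$.

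Fix an order of the samples by nonincreasing weight, called the *weight order*. Define the *level* of sample $j$ as
$$\operatorname{lev}(j)=-y_j\iota+\sum\{w_{j'}:\ y_{j'}=y_j,\ j'=j\text{ or }j'\text{ comes after }j\}.$$
Levels are positive and distinct, and within a class they decrease along the weight order. Neither the weight order nor the order by level depends on the target, so we sort only once.

Fix a target $c$. List the samples with label other than $c$ as $j_1,\dots,j_M$ by decreasing level, and put $\operatorname{lev}(j_{M+1})=0$. For $0\le p\le k\le M$, let $F(p,k)$ consist of $j_1,\dots,j_p$ and the first $k-p$ of $j_{p+1},\dots,j_M$ in weight order. This is a heaviest $k$-subset of $\{j_1,\dots,j_M\}$ containing $j_1,\dots,j_p$. Call $(p,k)$ *good* if
$$\sigma_c(y)+\sum_{j\in F(p,k)}w_j>\operatorname{lev}(j_{p+1}).$$

**Lemma 3.** *The targeted cost of $c$ is the least $k$ for which some pair $(p,k)$ is good.*

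*Proof.* Let $(p,k)$ be good. Removing $j_1,\dots,j_p$ removes an initial segment of each rival class $a$. Afterwards $\sigma_a$ equals the level of the first remaining sample of $a$, or $-a\iota$ if none remains. Either way $\sigma_a\le\operatorname{lev}(j_{p+1})$, and further removals only lower it. So relabeling $F(p,k)$ to $c$ makes $c$ win.

Conversely, take an optimal attack, of cost $k$. Undoing flips out of $c$ and redirecting all other flips to $c$ lowers no margin. Neither does replacing the flipped samples of a class by equally many of its earliest samples. So we may assume that the attack moves an initial segment of each rival class to $c$.

Let $\theta$ be the final value of $\sigma_c$. It is positive, because $c$ wins and the total weight is positive. It differs from every rival's level in the coefficient of $\iota$. Let $p$ be the number of $j_1,\dots,j_M$ with level above $\theta$. Each of $j_1,\dots,j_p$ is flipped, since otherwise it and all later samples of its class would remain, and that class would beat $c$. Hence $p\le k$, and $F(p,k)$ weighs at least as much as the flipped set. Since $\theta>\operatorname{lev}(j_{p+1})$, the pair $(p,k)$ is good. ∎

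**The sweep.** Start at $(p,k)=(0,M)$. While $p\le k$, do the following: if $(p,k)$ is good, record $k$ and decrease $k$ by one; otherwise increase $p$ by one. Return the last recorded value.

The pair $(M,M)$ is good, so there is a good pair $(p^*,k^*)$ with $k^*$ minimal. For fixed $p$, goodness is preserved when $k$ grows. As long as $k\ge k^*$, the sweep therefore never moves $p$ past $p^*$, so $p\le p^*\le k^*\le k$ and the loop continues. It must thus record $k^*$, and it records nothing smaller.

**Complexity.** Each step lowers $k-p$ by one, so there are $M+1$ steps. Keep $j_{p+1},\dots,j_M$ in a doubly linked list in weight order, with the first $k-p$ entries marked. Also keep a pointer to the last marked entry and the total weight of $F(p,k)$.

When $k$ decreases, unmark the last marked entry. When $p$ increases, unlink $j_{p+1}$, and if it was unmarked, also unmark the last marked entry. No update is needed after the final step. Each update takes constant time.

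All $K$ targets of the partition thus take time $O(m\log m+Km)$. Summing over the partitions and evaluating (1) in time $O(KN)\le O(Kn)$ proves the theorem. ∎

### A.5 Theorem 3: optimality of the exponent

**Part (a).** Under ETH, $k$-SUM on $m$ integers of $O(k\log m)$ bits has no $m^{o(k)}$-time algorithm (Pătraşcu & Williams, 2010). After shifting the integers to be positive, App. A.3 turns such an instance into an ensemble of input length $m^{O(1)}$. For $\varepsilon=1/(k+1)$ we have $(1+\varepsilon)Ek<E(k+1)$. A $(1+\varepsilon)$-approximation therefore separates the two cases of (2).

**Part (b).** Bin Packing asks whether $m$ positive integers $u_j$ fit into $q$ bins of capacity $B$. It is strongly NP-hard (Garey & Johnson, 1979). Under ETH it has no $2^{o(m)}B^{o(q)}$-time algorithm (Bringmann et al., 2026).

We may assume that $2\le q\le m$, that $D=qB\ge5$, and that $\sum_ju_j\le D$. Add items of size $1$ until the sum is $D$. There are now at most $D$ items, and a packing exists exactly when they split into $q$ groups of sum $B$.

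Put $r=\lceil3/\eta\rceil$, $M=2D^r$ and $K=q+1$.

- $P_1$ has $M$ samples of weight $1$ with label $2$.
- $P_2$ has one sample of weight $-Mu_j$ with label $2$ for each item. It also has $MB$ samples of weight $-1$ with label $1$.

The votes are $2$ and $3$, so the prediction is $2$.

If a packing exists, give its groups the labels $2,\dots,q+1$. All scores in $P_2$ become $-MB$, so both $P_2$ and the ensemble switch to class $1$. Hence $R\le D$.

Suppose no packing exists, and consider an attack with $v<M/2$ flips. The vote of $P_1$ is unchanged, so the attack succeeds only if $P_2$ votes for class $1$. But some class $a\ge2$ holds items of total size at most $B-1$, and therefore
$$s_a\ge-M(B-1)-v>-MB+v\ge s_1.$$
Hence $R\ge D^r$.

We have $n\le5D^{r+1}$ and $(r+1)(1-\eta)<r-2$. So $n^{1-\eta}<5D^{r-2}\le D^{r-1}$, and an $n^{1-\eta}$-approximation decides the instance. The reduction is polynomial for unary input, which gives NP-hardness.

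Finally, suppose the approximation takes time $n^{o(K)}$. If $B\ge\sqrt q$, then $n=B^{O(1)}$, and we decide Bin Packing in time $B^{o(q)}$. If $B<\sqrt q$, dynamic programming over the multiset of bin loads has at most $(q+1)^{B+1}=2^{o(m)}$ states per item. Together these cases contradict the bound of Bringmann et al. ∎

### A.6 Propositions 1 and 2

**Proof of Proposition 1.** Minimize $\sum_j(1-\xi_{j,y_j})$ over $\xi\ge0$, subject to $\sum_a\xi_{j,a}=1$ for all $j$ and $\sum_jw_j(\xi_{j,c}-\xi_{j,a})\ge0$ for all $a\ne c$. The uniform assignment is feasible, and so is every winning labeling. Let $\xi$ be optimal, and let $L$ be its value rounded up. Then $L\le\rho_i^c$.

We round in the manner of Shmoys & Tardos (1993). Arrange the samples of positive weight and those of negative weight in two lists, each by nonincreasing absolute weight. Consider the polytope of all $\zeta\ge0$ with $\sum_a\zeta_{j,a}=1$ for all $j$ and
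$$\Big\lfloor\sum_{j\in J}\xi_{j,a}\Big\rfloor\le\sum_{j\in J}\zeta_{j,a}\le\Big\lceil\sum_{j\in J}\xi_{j,a}\Big\rceil$$
for every class $a$ and every prefix $J$ of either list. The supports of these constraints form two laminar families, so the constraint matrix is totally unimodular (Schrijver, 2003, Ch. 41). The polytope contains $\xi$. It therefore contains an integral point, that is, a labeling $z$, of cost at most $L$.

Every prefix sum of $z$ differs from that of $\xi$ by less than $1$. By summation by parts, each list changes each score by at most $W$. So each score changes by at most $2W$, and $G_a(z)\ge-4W$ for all $a\ne c$.

At most $L$ of the originally obstructing samples were relabeled. Repair the $\tau$ heaviest of the others, or all of them if fewer remain. By (F2), every margin rises by at least $d_{L+1}+\dots+d_{L+\tau}>4W$. So $c$ wins at cost at most $L+\tau$. ∎

**Proof of Proposition 2.** Put $\theta=\gamma\eta/(8Kn)$. For a partition of size $m$, a target $c$ and $0\le k\le m$, define
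$$V_k=\max_{z\text{ of cost}\le k}\ \min_{a\ne c}\big(G_a(z)+b_c-b_a\big).$$
Round the weights to the nearest multiples of $\theta/m$. This changes each margin by at most $\theta$. Dynamic programming over the rounded score vectors gives values $\hat V_k$ with $|\hat V_k-V_k|\le\theta$, within the stated time.

Report failure if $|\hat V_k|\le\theta$ for some partition, target and $k$. Otherwise every $V_k$ is nonzero and has the sign of $\hat V_k$. Each targeted cost is then the least $k$ with $\hat V_k>0$, and (1) gives $R$.

Failure implies $|V_k|\le2\theta$ for one of at most $2Kn$ triples of partition, target and $k$. The difference $V_k-b_c$ does not depend on $b_c$, so each of these events has probability at most $4\theta/\gamma$. The union bound gives a failure probability of at most $\eta$. ∎

## Appendix B Extended Discussion and Related Work

**Poisoning Certificates.** The closest work is Mohgaonkar et al. (2026). We take from it the kernel model, the greedy untargeted certificate and formula (1). The linear-time evaluation of (1) is a direct application of Pawlewicz (2026). Hammoudeh & Lowd (2023) had earlier used per-model attack costs in median and binary ensembles, where no choice of target arises.

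Sabanayagam et al. (2025) and Sosnin et al. (2026) obtain exact certificates for more general training procedures by mixed-integer programming, without polynomial time bounds. Gupta et al. (2025) prove NP-completeness for a different notion of label-flipping robustness, which ranges over all consistent linear classifiers instead of fixing a learner.

**Election Bribery.** The targeted problem for one partition is weighted plurality bribery when all weights are positive, and weighted veto bribery when all are negative. Faliszewski et al. (2009) proved that the first is in P and that the second is NP-complete for three candidates. Given this connection, a polynomial bound in Theorem 2 and the NP-hardness of a single targeted cost follow from their work, up to tie-breaking. Our additions are the linear sweep, the one-flip guarantee for arbitrary signs, the sharp ensemble threshold $E(K,N)$, and the matching bounds on the exponent.

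Scaling followed by dynamic programming goes back to Ibarra & Kim (1975), and Faliszewski (2008) applies it to the prices in weighted bribery. Lemma 1 instead rounds the weights in the constraints and restores feasibility by a repair. Keller et al. (2019) give randomized algorithms with additive error $\tilde O(\sqrt{\mathrm{OPT}})$ for a broad family of scoring rules with constant weights and prices, with an extension to non-constant ones. Lemma 1 has error $1$ for arbitrary weights, at the price of an exponent linear in $K$, which Theorem 3(b) shows to be necessary under ETH.
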